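# The Exchange Rate Between Biased and Unbiased Samples in Generative Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance weighting lets a generative model aim at one distribution while training on a biased version of it. We ask how many biased samples replace $m$ unbiased ones. We assume that the weights are known up to scale and have second moment at most $W$, and we measure error by a bounded class of discriminators.

For an unrestricted target, $Wm$ samples suffice: for every discriminator class, self-normalized weighting attains the unbiased minimax error up to a universal constant. For learners that exploit structure in the target, this rule can fail. We give a black-box method that adapts any learner on $b$-bit records using $O(Wm\min\{m,\sqrt b/\varepsilon\})$ biased samples. Its error is at most three times the learner's plus $\varepsilon$, with added failure probability $0.1$.

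In total variation this sample size is optimal for the worst-case learner, provided $W\ge2$, $m\ge400$, $b\ge10\log_2m$ and $\varepsilon\le1/40$. The method may call the learner exponentially many times, and we determine the full trade-off between calls and samples. A single call, as in data duplication, needs order $Wm^2$ samples. Under the same conditions, we also determine the trade-off for every discriminator class that ignores half the bits of a record, up to a factor $\log^3(e/\varepsilon)$ and constant factors in $\varepsilon$.

## 1 Introduction

Generative models are often trained on one population and asked to simulate another. Medical records overrepresent frequent patients, and photograph archives overrepresent recent decades. In such cases we want a target distribution $P$, but our samples come from a modified distribution $MP$.

Diesendruck et al. [1] address this by weighting each sample by $1/M$ in the loss of a generative adversarial network (GAN). For a fixed generator and kernel, they show that a median of means estimate of the squared maximum mean discrepancy (MMD) concentrates when the weights have a finite second moment $W$. For training code that cannot be changed, they suggest duplicating data points, and they note that this has no guarantee. Their analysis concerns the value of the loss. It leaves open how much biased data is needed to produce a generator as good as one trained on $m$ unbiased samples.

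Two standard answers are available. The *effective sample size* rule [2] predicts $Wm$, but it comes from the variance of a single average. Rejection sampling applies to every training procedure, but under a second moment bound it can need order $Wm^2$ draws to imitate $m$ target samples.

We show that the first answer is correct for every bounded adversarial loss when the target is unrestricted. For arbitrary learners, a third method is needed. It simulates most of an unbiased sample by rejection and tries every value for the few points that are expensive to simulate. It then selects among the resulting generators with an importance weighted loss.

The paper makes three contributions.

1. We prove the effective sample size rule for every bounded discriminator class, with no entropy condition and no logarithmic loss (Theorem 1).
2. We adapt any learner to biased data on $b$-bit records, at a cost of $O(W\min\{m,\sqrt b/\varepsilon\})$ biased samples per unbiased one (Theorem 2). The method extends to targets with bounded density.
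3. We prove a lower bound for every budget of calls to the learner and every discriminator class that ignores half of each record (Theorem 3). It assumes $W\ge2$, $m\ge400$ and $b\ge10\log_2m$. It matches Theorem 2 up to logarithms, and yields the optimal sample size for total variation up to constants.

### 1.1 Related Work

**Effective sample size:** The role of the second moment in estimating one expectation is well understood [2,3]. Harding et al. [4] show that maximizing effective sample size gives minimax optimal data collection for means and group means. Coste and Goldman [5] find the asymptotic order of the Wasserstein error of importance sampling. Theorem 1 is a finite-sample comparison that covers all bounded adversarial losses at once.

**Weighted empirical processes:** Uniform bounds under a second moment condition are known for classes with finite pseudo-dimension [6] or a finite uniform entropy integral [7]. The classical multiplier inequality covers general classes, but it requires weights independent of the data and slightly more than two moments [7]. We use a repetition argument that Pisier introduced to compare type with equal-norm type in Banach spaces [8,9], and combine it with random thinning.

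**Rejection sampling:** Zadrozny et al. [10] use rejection sampling as a black-box reduction when weights are bounded. Block and Polyanskiy [11] and Block and Shetty [12] study the cost of producing one approximate target sample under unbounded weights. Our method avoids producing a complete target sample.

**Enumeration and selection:** Our last step is minimum distance selection [13]. Generating candidates by enumeration and then selecting among them is also the basis of [14,15]. Here we enumerate only the part of the sample that the bias withholds, and show that the resulting balance is optimal.

**Fragility of learnability:** Ben-David et al. [16] show that deleting a small part of a distribution can destroy learnability, by placing identifying information in a rare event. Our lower bound combines that idea with secret sharing [17] and Assouad's method [18].

## 2 Problem Formulation and Technical Approach

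**The problem:** We observe i.i.d. samples from $MP$, the distribution on $\mathcal X$ with density $M\in(0,\infty)$ with respect to $P$. As in [1], we are given only a thinning function $T$ proportional to $M$. Write $w=1/M$ and $u=1/T$, so that $u=Zw$ for an unknown constant $Z$. Then $\mathbb E_{MP}[wf]=Pf$, where $Pf=\int f\,dP$. Throughout we assume
$$\mathbb E_{MP}[w^2]\le W.\tag{1}$$
The goal is to do as well as one could with $m$ samples from $P$.

**Our approach:** We first compare weighted and unweighted estimation over an arbitrary discriminator class. We then apply this comparison to a finite class built from the outputs of a given learner. The letters $C,c$ denote positive universal constants whose values may change.

### 2.1 Adversarial Distance between Two Distributions

Let $\mathcal F$ be a countable class of measurable functions $f:\mathcal X\to[0,1]$. For a signed measure $\mu$ and distributions $P,G$, define
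$$\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|,\qquad d(P,G)=\|P-G\|_{\mathcal F}.$$
We assume $\mathcal F$ is closed under $f\mapsto1-f$, which does not change $d$. After rescaling and passing to a dense subclass, this covers MMD with a bounded kernel, Wasserstein-1 distance on a compact space, bounded neural discriminators, and total variation on a finite space.

Let $D(\gamma)$ be the fat-shattering dimension of the differences $f(x)-f(x')$. This is the largest $k$ for which there are pairs $(x_i,x_i')$ and levels $t_i$ such that, for each $\sigma\in\{\pm1\}^k$, some $f\in\mathcal F$ satisfies
$$\sigma_i\big(f(x_i)-f(x_i')-t_i\big)\ge\gamma\qquad(i\le k).$$

### 2.2 Self-normalized Weights for Unrestricted Targets

The minimax error from $m$ unbiased samples, and the self-normalized estimator from $n$ biased samples, are
$$R_m=\inf_{\widehat P}\sup_P\mathbb E\,d(\widehat P,P),\qquad \widehat P_n=\frac{\sum_{i\le n}u(X_i)\delta_{X_i}}{\sum_{i\le n}u(X_i)}.$$
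The supremum is over all distributions on $\mathcal X$.

**Theorem 1.** *For every $\mathcal F$, every $P$ and $M$ satisfying (1), and all integers $m\ge1$ and $n\ge Wm$,*
$$\mathbb E\,d(\widehat P_n,P)\le128\,R_m.$$
*Conversely, append to each sample one bit that the discriminators ignore. For every $W\ge1$ there is then a known $M$ such that any estimator using at most $2Wm$ biased samples has worst-case expected error at least $R_m/16$ over targets satisfying (1).*

The proof is in Appendix A. If a generator $\widehat G$ minimizes $d(G,\widehat P_n)$ over a family $\mathcal G$, the triangle inequality gives
$$\mathbb E\,d(\widehat G,P)\le\inf_{G\in\mathcal G}d(G,P)+256\,R_m.$$
This is a guarantee for the trained generator, and it allows the discriminator to be learned adversarially.

### 2.3 Sample Completion for Arbitrary Learners

A learner suited to its target can have error far below $R_m$. We now compete with such a learner on each individual target.

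A *learner* $A$ is any possibly randomized map from $\mathcal X^m$ to distributions on $\mathcal X$. A *wrapper* knows $\mathcal F,T,W,m$ and receives samples from $MP$. It can call $A$ on inputs of its choice and read the distributions returned. We count its samples and its calls, and do not restrict other computation.

A wrapper has *tolerance* $\varepsilon$ if its output $\widehat G$ satisfies
$$\Pr\big(d(\widehat G,P)>3\alpha+\varepsilon\big)\le\Pr_{Y\sim P^{\otimes m}}\big(d(A(Y),P)>\alpha\big)+0.1\tag{2}$$
for every learner $A$, every $P$ satisfying (1), and every $\alpha\ge0$.

Let $\mathcal X=\{0,1\}^b$. Our wrapper, *sample completion*, has integer parameters $0\le j\le m$ and $s\ge1$.

1. **Scale.** Let $\widehat Z$ be the average of $u$ over $\lceil200W\rceil$ samples. Put $\tau_0=25Wm/(j+1)$.
2. **Reject.** Read up to $\lceil100m\tau_0\rceil$ fresh samples, accepting $x$ with probability $\min\{1,u(x)/(\tau_0\widehat Z)\}$. Let $Y_1,\dots,Y_m$ be the first $m$ accepted. If there are fewer, return any distribution.
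3. **Complete.** Draw one uniform permutation $\Pi$ of the $m$ positions. For every $(z_1,\dots,z_j)\in\mathcal X^j$, call $A$ on $\Pi(z_1,\dots,z_j,Y_{j+1},\dots,Y_m)$. This gives $2^{bj}$ candidates.
4. **Select.** For each pair of candidates $G,G'$, choose $f\in\mathcal F$ with $|Gf-G'f|\ge d(G,G')-\varepsilon$. Let $\mathcal F_0$ consist of these functions and their complements $1-f$. Form $\widehat P_n$ from $n=\lceil Ws\rceil$ fresh samples, and return a candidate minimizing $\|G-\widehat P_n\|_{\mathcal F_0}$.

Steps 1 and 2 are skipped when $j=m$. Step 4 is skipped when $j=0$.

Rejection costs about $Wm^2/(j+1)$ samples, and selection costs at most about $Wbj/\varepsilon^2$. Balancing the two produces $\sqrt b/\varepsilon$. Selection is cheaper for smaller discriminator classes. To record this, for $J\in\{0,1,\dots,\infty\}$ define
$$\Psi=\sup_{\gamma\ge\varepsilon}\ \min\left\{m^2,\ \ \frac{m^2}{J+1}+\frac{m\sqrt b\,\gamma}{\varepsilon},\ \ \frac{D(\gamma)\gamma^2}{\varepsilon^2}\right\}.\tag{3}$$
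The three terms correspond to rejection sampling, sample completion, and direct importance weighting.

**Theorem 2.** *Let $\mathcal X=\{0,1\}^b$ and $0<\varepsilon\le1$. For every $\mathcal F,T,W,m,J$, there are wrappers making at most $2^{bJ}$ calls with the following guarantees.*

*(a) Tolerance $\varepsilon$, using at most $CW\big(\frac{m^2}{J+1}+m\min\{m,\sqrt b/\varepsilon\}\big)$ samples.*

*(b) Tolerance $C\varepsilon$, using at most $CW\,\Psi\log^3(e/\varepsilon)$ samples.*

*Remark 1 (Continuous data).* Theorem 2 also holds on any sample space for targets satisfying $P\le2^{b_0}\mu$, where $\mu$ is a known probability measure. In that case take $b=b_0+\log_2(250m)$.

The theorem and the remark are proved in Appendix B.

### 2.4 Lower Bound for Known $M$

The next result shows that, against the worst-case learner, no wrapper does much better than the best of these three methods. It requires records to contain a field, such as metadata, that the discriminators do not inspect. Section 3.1 removes this requirement for total variation.

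**Theorem 3.** *Let $W\ge2$, $m\ge400$, $b\ge10\log_2m$ and $0<\varepsilon\le1$. Let $\mathcal F$ be any class on $\{0,1\}^b$ whose members depend only on the first $\lfloor b/2\rfloor$ bits. For every $J$ there is a modifier $M$ with the following property.*

*Consider any wrapper that knows $M$, makes at most $2^{bJ}$ calls, and uses fewer than $cW\Psi$ samples. There are a learner $A$ and a target $P$ satisfying (1) such that:*

- *$A$ returns exactly $P$ from $m$ unbiased samples with probability at least $0.9$;*
- *the wrapper has error greater than $\varepsilon/40$ with probability at least $1/4$.*

*In particular, the wrapper does not have tolerance $\varepsilon/40$. When $J=\infty$, the learner and a finite family containing $P$ can be fixed in advance, so the bound applies to every estimator for that family.*

The proof is in Appendix C.

## 3 Evaluation

We now evaluate the bounds for three kinds of loss. Throughout this section, $W\ge2$, $m\ge400$ and $b\ge10\log_2m$.

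### 3.1 Is Duplicating or Resampling the Data Enough?

**Corollary 1.** *Let $d$ be total variation on $\{0,1\}^b$, and let $\varepsilon\le1/40$. In the worst case over $T$, the least sample size of a wrapper with tolerance $\varepsilon$ and at most $2^{bJ}$ calls is, up to universal constants,*
$$Wm\left(\frac m{J+1}+\min\Big\{m,\frac{\sqrt b}{\varepsilon}\Big\}\right).$$

*Proof.* Theorem 2(a) is the upper bound. For the lower bound, apply Theorem 3 at accuracy $40\varepsilon$ to all indicator functions of the first $\lfloor b/2\rfloor$ bits. Take $\gamma=1$ in (3), noting that $D(1)\ge2^{\lfloor b/2\rfloor-1}\ge m^2$. The learner recovers $P$ exactly and total variation dominates this smaller distance, so (2) fails at $\alpha=0$. ∎

Any preprocessing followed by one training run has $J=0$. This includes the duplication scheme of [1], and every such scheme needs order $Wm^2$ samples for some learner. Saving a large factor $g$ requires $2^{\Omega(bg)}$ runs. With unlimited runs, fixed $\varepsilon$ and $b\asymp\log m$, the cost falls to order $Wm\sqrt{\log m}$.

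### 3.2 For the MMD, Can Repeated Training Help?

Take a kernel with $k(x,x)\le1$ that depends only on the first half of the record, and let $d=\mathrm{MMD}/2$. Suppose two point masses are at distance greater than $\gamma_0$, and let $\varepsilon\le\gamma_0/40$.

Since $R_s\le s^{-1/2}$, Theorem 1 and Markov's inequality give tolerance $\varepsilon$ from $O(W/\varepsilon^2)$ samples with no calls. One call gives $O(Wm^2)$. Since $D(\gamma_0)\ge1$, Theorem 3 shows that the optimum is
$$\Theta\big(W\min\{m^2,\varepsilon^{-2}\}\big)$$
for every $J$, with constants depending on $\gamma_0$. For such a kernel, the better of self-normalized weighting and rejection sampling is therefore optimal in the worst case.

### 3.3 What Happens for Discriminators of Intermediate Size?

Suppose $\mathcal F$ ignores half the record and $D(\gamma)\asymp\gamma^{-p}$ for $\varepsilon\le\gamma\le\gamma_0$, where $p>2$ and $\gamma_0$ is a constant. Lipschitz discriminators on a fine grid in dimension $p$ behave this way. With one call, $\Psi\asymp\min\{m^2,\varepsilon^{-p}\}$. With unlimited calls and $\varepsilon^{-1}\le m\sqrt b\le\varepsilon^{-p}$, balancing the last two terms of (3) gives
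$$\Psi\asymp\min\Big\{m^2,\ (m\sqrt b)^{\frac{p-2}{p-1}}\,\varepsilon^{-\frac p{p-1}}\Big\}.$$
Here sample completion can improve polynomially on both classical methods.

## 4 Conclusions and Future Work

Under a second moment bound, $W$ biased samples replace one unbiased sample for every bounded adversarial loss, provided the target is unrestricted. A learner that uses structure can pay more. Under the conditions of Theorem 3, formula (3) gives the worst-case price up to logarithms and constant factors in the accuracy.

The hard learners in Theorem 3 are artificial. It would be useful to know which stability properties of practical training restore the rate $W$ with few calls. It also remains to close the logarithmic gap for general discriminators, and to treat weights estimated from a few labels, as in [1].

## Appendix A. Proof of Theorem 1

We first fix notation and prove two lemmas. Write $\|\cdot\|=\|\cdot\|_{\mathcal F}$, let $\xi_i$ be independent uniform signs, and put
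$$\rho(k)=\rho_{\mathcal F}(k)=\sup_{x_i,x_i'}\mathbb E\Big\|\sum_{i\le k}\xi_i(\delta_{x_i}-\delta_{x_i'})\Big\|.$$
The function $\rho$ is nondecreasing and subadditive. By Jensen's inequality, $\rho(k)$ also bounds the same expectation for vectors $\delta_{x_i}-P$.

We use two standard facts. First, $\mathbb E\|\sum\xi_ia_iv_i\|$ is nondecreasing in each $|a_i|$, because it is even and convex in $a_i$. Second, $\mathbb E|\xi_1+\dots+\xi_k|\ge\sqrt{k/2}$ [19].

**Lemma 1.** $\rho(2m)/(8m)\le R_m\le\rho(m)/m$.

*Proof.* For the upper bound, use the empirical measure and symmetrize it against an independent copy.

For the lower bound, fix $2m$ pairs and let $v_i=\delta_{x_i}-\delta_{x_i'}$. Draw $\sigma$ uniformly from $\{\pm1\}^{2m}$. Let $P_\sigma$ choose a uniform index $i$ and return $x_i$ if $\sigma_i=1$ and $x_i'$ otherwise. Reveal to the estimator the index and sign behind each sample, and let $U$ be the set of unseen indices.

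Given these observations, $P_\sigma$ is a known measure plus the symmetric random vector $\frac1{4m}\sum_{i\in U}\sigma_iv_i$. Every estimator therefore has average error at least
$$\frac1{4m}\mathbb E\Big\|\sum_{i\in U}\sigma_iv_i\Big\|\ge\frac{\Pr(1\in U)}{4m}\,\mathbb E\Big\|\sum_{i\le2m}\sigma_iv_i\Big\|.\tag{4}$$
The inequality is Jensen's, applied to $U$, which is independent of $\sigma$. Finally, $\Pr(1\in U)=(1-\frac1{2m})^m\ge\frac12$. ∎

The next lemma duplicates each point according to its *squared* weight.

**Lemma 2.** *Let $v_i=\delta_{x_i}-P$, and let $a_i\ge0$ be coefficients of which $K$ are nonzero. With $t^2=\frac1m\sum a_i^2$,*
$$\mathbb E\Big\|\sum\xi_ia_iv_i\Big\|\le\sqrt2\,t\,(2+K/m)\,\rho(m).$$

*Proof.* Assume $t>0$. Put $k_i=\lceil a_i^2/t^2\rceil$, so that $\sum k_i\le m+K$. Let $S_i$ be independent sums of $k_i$ signs. Then $\mathbb E|S_i|\ge a_i/(\sqrt2t)$. By symmetry, Jensen's inequality and monotonicity in the coefficients,
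$$\rho(m+K)\ge\mathbb E\Big\|\sum S_iv_i\Big\|=\mathbb E\Big\|\sum\xi_i|S_i|v_i\Big\|\ge\frac1{\sqrt2t}\,\mathbb E\Big\|\sum\xi_ia_iv_i\Big\|.$$
Subadditivity gives $\rho(m+K)\le(2+K/m)\rho(m)$. ∎

*Proof of Theorem 1.* Let $w_i=w(X_i)$, $v_i=\delta_{X_i}-P$ and $\tau=n/m\ge W$. Independently for each $i$, set $a_i=\max\{w_i,\tau\}$ with probability $\min\{1,w_i/\tau\}$, and set $a_i=0$ otherwise. Then
$$\mathbb E[a_i\mid X_i]=w_i,\qquad\mathbb Ea_i^2=\mathbb E[w_i\max\{w_i,\tau\}]\le W+\tau\le2\tau.$$
Thus $\mathbb Et^2\le2\tau^2$ in Lemma 2. The number $K$ of nonzero coefficients is binomial with mean at most $m$, so $\mathbb EK^2\le2m^2$. Jensen's inequality, Lemma 2 and Cauchy–Schwarz give
$$\mathbb E\Big\|\sum\xi_iw_iv_i\Big\|\le\mathbb E\Big\|\sum\xi_ia_iv_i\Big\|\le2(2+\sqrt2)\,\tau\rho(m)\le7\tau\rho(m).$$

The vectors $w_iv_i$ have mean zero. By symmetrization, $V=\frac1n\sum w_iv_i$ satisfies $\mathbb E\|V\|\le14\rho(m)/m$. With $\bar w=\frac1n\sum w_i$ we have $V=\bar w(\widehat P_n-P)$, and hence
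$$\|\widehat P_n-P\|\le\|V\|+|1-\bar w|\,\rho(1).$$
Now $\mathbb E|1-\bar w|\le\sqrt{W/n}\le m^{-1/2}$. Repeating a single pair shows that $\rho(m)\ge\sqrt{m/2}\,\rho(1)$. Therefore
$$\mathbb E\|\widehat P_n-P\|\le16\,\rho(m)/m\qquad(n\ge Wm).\tag{5}$$
Lemma 1 bounds the right side by $128R_m$.

For the converse, fix a point $x_0$ and use the targets $\frac12P_\sigma\otimes\delta_1+\frac12\delta_{(x_0,0)}$. Let $M=1/W$ when the extra bit is $1$, and $M=2-1/W$ otherwise. Then $\mathbb E_{MP}w^2=Pw\le W/2+1/2\le W$.

Each sample reveals a given index with probability $1/(4Wm)$. Thus $\Pr(1\in U)\ge1/2$ when $n\le2Wm$. The argument for (4), with an extra factor $1/2$, gives worst-case error at least $\rho(2m)/(16m)\ge R_m/16$. ∎

## Appendix B. Proof of Theorem 2

We first analyze sample completion, and then bound the cost of its selection step.

**Lemma 3.** *Suppose $j=0$, or that every class $\mathcal F_0$ that can arise in Step 4 satisfies $\rho_{\mathcal F_0}(s)/s\le C_1\varepsilon$. Then sample completion has tolerance $(1+1600C_1)\varepsilon$. Steps 1 and 2 use at most $CWm^2/(j+1)$ samples.*

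*Proof.* The sample count follows from the description of the steps. We construct a sample $Y^*\sim P^{\otimes m}$ that is likely to be one of the inputs in Step 3. If $j=m$, an independent sample will do, so assume $j<m$.

By Chebyshev's inequality, $|\widehat Z/Z-1|\le1/2$ except with probability $1/50$. On the exceptional event, draw $Y^*$ independently. Otherwise, condition on $\widehat Z$ and put $\tau=\tau_0\widehat Z/Z\in[\tau_0/2,3\tau_0/2]$. Since $(w-\tau)_+\le w^2/(4\tau)$,
$$\eta:=\mathbb E_{MP}(w-\tau)_+\le\frac{W}{2\tau_0}=\frac{j+1}{50m}=:\eta_0\le\frac1{50}.$$
The acceptance probability is $(1-\eta)/\tau\ge1/(2\tau_0)$. By Markov's inequality, Step 2 fails with probability at most $1/50$.

For the analysis, continue the stream until $m$ points are accepted. They are i.i.d. from a law $P_0$ satisfying
$$(1-\eta)P_0=\min\{w,\tau\}\,MP\le P.$$
Hence $P=(1-\eta_0)P_0+\eta_0P_1$ for some distribution $P_1$. Independently draw $K\sim\mathrm{Bin}(m,\eta_0)$ and i.i.d. points $H_i\sim P_1$. Then
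$$Y^*=\Pi(H_1,\dots,H_K,Y_{K+1},\dots,Y_m)$$
has law $P^{\otimes m}$. If Step 2 succeeds and $K\le j$, it is one of the inputs in Step 3. Moreover, $\Pr(K>j)\le m\eta_0/(j+1)=1/50$.

Let $G^*$ be the output of the call on $Y^*$ if that call is made, and the output of an independent run on $Y^*$ otherwise. Then $G^*$ has the law of $A(Y)$ in (2). It is a candidate except with probability $3/50$. This finishes the case $j=0$.

For $j\ge1$, put $\Delta=\|\widehat P_n-P\|_{\mathcal F_0}$. When $G^*$ is a candidate, the choices of $\mathcal F_0$ and $\widehat G$ give
$$d(\widehat G,G^*)\le\varepsilon+\|\widehat G-G^*\|_{\mathcal F_0}\le\varepsilon+2\|G^*-\widehat P_n\|_{\mathcal F_0}\le\varepsilon+2d(G^*,P)+2\Delta.$$
So $d(\widehat G,P)\le3d(G^*,P)+\varepsilon+2\Delta$. The samples in Step 4 are independent of $\mathcal F_0$. By (5) and Markov's inequality, $\Delta\le800C_1\varepsilon$ except with probability $1/50$. The total exceptional probability is at most $4/50$. ∎

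**Lemma 4.** *Let $\mathcal F_0\subseteq\mathcal F$ be closed under complements, with $|\mathcal F_0|\le2^{2k}$, where $k=\infty$ is allowed. Suppose $S\ge1$ and*
$$\min\{k,D(\gamma)\}\,\gamma^2\le S\varepsilon^2\qquad\text{for all }\gamma\ge\varepsilon.$$
*Then $\rho_{\mathcal F_0}(s)/s\le C\varepsilon$ whenever $s\ge S\log^3(e/\varepsilon)$.*

*Proof.* Fix $s$ pairs. The differences $f(x)-f(x')$ for $f\in\mathcal F_0$ form a symmetric class bounded by $1$. Let $N(t)$ be its covering number in the empirical $L_2$ norm on these pairs.

Mendelson and Vershynin [20] prove that a class bounded by $1$ has $L_2$ covering number at most $(2/t)^{C\,\mathrm{fat}(c_0t)}$ for $0<t<1$, under every probability measure. Here $\mathrm{fat}$ is its fat-shattering dimension and $c_0>0$ is universal. Thus
$$\log N(t)\le C\min\{k,D(c_0t)\}\log(2/t).$$
Dudley's bound, in the form given in [21], bounds the normalized Rademacher average by
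$$4t_0+\frac{C}{\sqrt s}\int_{t_0}^1\sqrt{\log N(t)}\,dt\qquad(0<t_0<1).$$
If $\varepsilon\ge c_0$ the lemma is trivial. Otherwise take $t_0=\varepsilon/c_0$. The integrand is at most $C\varepsilon\sqrt{S\log(2/t)}/t$, so the integral is at most $C\varepsilon\sqrt S\log^{3/2}(e/\varepsilon)$. ∎

*Proof of Theorem 2.* In Step 4 we always have $|\mathcal F_0|\le2^{2bj}$.

(a) Take $j=\min\{J,\lfloor m\varepsilon/\sqrt b\rfloor\}$. Then
$$\frac{m^2}{j+1}\le\frac{m^2}{J+1}+m\min\{m,\sqrt b/\varepsilon\}.$$
If $j\ge1$, then $\sqrt b/\varepsilon\le m$, and we take $s=\lceil bj/\varepsilon^2\rceil\le2m\sqrt b/\varepsilon$. The maximal inequality for finitely many Rademacher sums gives
$$\rho_{\mathcal F_0}(s)/s\le\sqrt{2\log|\mathcal F_0|/s}\le2\varepsilon.$$
Apply Lemma 3 and rescale $\varepsilon$ by a constant.

(b) If $D(\varepsilon)=0$, closure under complements implies that all distributions are within $\varepsilon$ of each other, and no samples are needed. Otherwise $\Psi\ge1$. Put $s=\lceil\Psi\log^3(e/\varepsilon)\rceil$. There are three cases.

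*Case $\Psi=m^2$.* Use $j=0$.

*Case $\Psi<m^2/(J+1)$.* The first two terms of (3) exceed $\Psi$, so the third is at most $\Psi$ for every $\gamma\ge\varepsilon$. Return $\widehat P_n$ with $n=\lceil Ws\rceil$. Lemma 4 with $k=\infty$, followed by (5) and Markov's inequality, gives error at most $C\varepsilon$ with probability at least $0.9$.

*Case $m^2/(J+1)\le\Psi<m^2$.* Take $j=\min\{J,m,\lfloor m^2/\Psi\rfloor\}$. Either $j=m$, and Steps 1 and 2 are skipped, or $m^2/(j+1)\le\Psi$. For each $\gamma\ge\varepsilon$, one of the last two terms of (3) is at most $\Psi$. If it is the middle term, then
$$\frac{bj\gamma^2}{\varepsilon^2}\le\frac1\Psi\Big(\frac{m\sqrt b\,\gamma}{\varepsilon}\Big)^2\le\Psi.$$
So Lemma 4 applies with $k=bj$ and $S=\Psi$, and Lemma 3 completes the proof. ∎

*Proof of Remark 1.* Only Step 3 changes, and only when $j\ge1$. Put $B=50m2^{b_0}$. Replace the enumeration by $\lceil4B^j\rceil\le2^{bj}$ independent tuples from $\mu^{\otimes j}$.

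In Lemma 3, each of $P,P_0,P_1$ is at most $B\mu$. Given any value $K\le j$, the first $j$ entries of $Y^*$ before permutation are independent of the rest, and have density at most $B^j$ with respect to $\mu^{\otimes j}$. The same density bound holds when $j=m$. In the analysis we may therefore generate these entries by rejection sampling from the wrapper's tuples, continued if necessary. The accepted tuple is one that the wrapper tried, except with probability $e^{-4}<1/50$. The total exceptional probability remains at most $0.1$. ∎

## Appendix C. Proof of Theorem 3

We construct targets in which rare records carry a key that identifies the whole distribution. An unbiased sample contains enough of these records to recover the key. A biased sample contains so few that they reveal nothing about it.

Assume $\Psi>0$, and fix $\gamma\ge\varepsilon$ at which the minimum in (3) is at least $\Psi/2$. Put $h=\varepsilon/\gamma\le1$ and $D=D(\gamma)\ge1$. Take shattered pairs and let $v_i=\delta_{x_i}-\delta_{x_i'}$. Comparing the functions that realize the signs of $(a_i)$ and of $(-a_i)$ shows that
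$$\Big\|\sum a_iv_i\Big\|\ge\gamma\sum|a_i|\qquad\text{for all real }a_i.\tag{6}$$

Let $\beta=\lfloor b/4\rfloor-1\ge b/5$ and $q=2^\beta\ge m^2$. Call the first $\lfloor b/2\rfloor$ bits of a record its *feature*, and regard $x_i,x_i'$ as features. The other bits can store a two-bit type and two elements of the field $\mathbb F_q$. Unused bits are set to zero.

**The targets.** Fix integers $1\le r\le m/80$ and $1\le k\le D$, and put $\kappa=20r/m\le1/4$. Let $p$ be a polynomial over $\mathbb F_q$ of degree less than $2r$, and let $\sigma\in\{\pm1\}^k$. The distribution $P_{p,\sigma}$ has three types of record.

| Type | Target mass | Weight $w$ | Content |
|---|---|---|---|
| key | $\kappa$ | $W/(4\kappa)$ | a fixed feature, and $(z,p(z))$ for uniform $z\in\mathbb F_q$ |
| signal | $1/4$ | $W$ | for uniform $i\le k$, feature $x_i$ with probability $(1+h\sigma_i)/2$, otherwise $x_i'$ |
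| filler | $3/4-\kappa$ | $w_0$ | a fixed feature |

Choose $w_0$ so that the biased masses sum to one. The other two weights exceed $1$, so $0<w_0\le1$. Thus $\mathbb E_{MP}w^2=Pw\le W/4+W/4+1\le W$. The modifier $M=1/w$ depends only on the type. By (6), with $\mathrm{Ham}$ denoting Hamming distance,
$$d(P_{p,\sigma},P_{p',\sigma'})\ge\frac{\varepsilon}{4k}\,\mathrm{Ham}(\sigma,\sigma').\tag{7}$$

**The learners.** The *key* $\theta(p)\in\mathbb F_q^r$ consists of the coefficients of $z^r,\dots,z^{2r-1}$. Given a table $\Gamma:\mathbb F_q^r\to\{\pm1\}^k$, the learner $A_\Gamma$ interpolates a polynomial $p'$ from its first $2r$ key records. It uses $p'=0$ if there are too few such records or an evaluation point repeats. It returns $P_{p',\Gamma(\theta(p'))}$.

Suppose the target is $P_{p,\Gamma(\theta(p))}$. The number of key records in an unbiased sample is binomial with mean $20r$. By Chebyshev's inequality, it is below $2r$ with probability at most $20r/(18r)^2<0.07$. A repeat among the first $2r$ has probability at most $2r^2/q<0.01$. Hence $A_\Gamma$ recovers the target with probability at least $0.9$.

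**Lemma 5.** *Suppose $n\le\frac{W}{160000}\min\{m^2/r,\ k/h^2\}$ and that one of the following holds:*

*(i) $k\le r\beta$;*

*(ii) $r=5(J+1)$ and the wrapper makes at most $2^{bJ}$ calls.*

*Then, for some $\Gamma$ and $p$, a wrapper using $A_\Gamma$ and $n$ samples from $MP_{p,\Gamma(\theta(p))}$ has error greater than $\varepsilon/40$ with probability at least $1/4$. In case (i), $\Gamma$ does not depend on the wrapper.*

*Proof.* Draw $p$ uniformly and write $\theta=\theta(p)$.

In case (i), let $\Gamma=\Gamma'$ return the first $k$ bits of the key as signs, and put $\sigma=\Gamma(\theta)$. In case (ii), draw a table $\Gamma'$ and a vector $\sigma$ uniformly and independently. Let $\Gamma$ agree with $\Gamma'$, except that $\Gamma(\theta)=\sigma$. In both cases $\sigma$ is uniform and the target is $P_{p,\sigma}$.

We compare the real run of the wrapper with an *ideal* run. In the ideal run the learner is $A_{\Gamma'}$, and key records show the values of a uniform polynomial $p_0$ of degree less than $r$, independent of $(\theta,\sigma,\Gamma')$.

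*The two runs can be coupled to agree with probability at least $0.98$.* A biased sample is a key record with probability $4\kappa^2/W$. By Markov's inequality, there are more than $r$ such records with probability at most $1600nr/(Wm^2)\le0.01$.

Suppose there are at most $r$. Condition on $\theta,\sigma,\Gamma'$ and on all the data except the polynomial values. The lower $r$ coefficients of $p$ are uniform, so its values at the distinct observed points are independent and uniform. The same is true of $p_0$. We can therefore make the two datasets identical.

In case (i) the learners also coincide. In case (ii) they give the same answer unless a call decodes to the key $\theta$. The entire ideal run is independent of $\theta$, so it makes such a call with probability at most $2^{bJ}/q^r\le2^{-b}\le0.01$.

*The ideal run often fails.* Condition on $p_0$, $\Gamma'$ and the wrapper's random choices. Changing one sign of $\sigma$ changes the law of one biased sample by squared Hellinger distance at most
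$$\frac{1}{4Wk}\cdot2\big(1-\sqrt{1-h^2}\big)\le\frac{h^2}{2Wk}.$$
The corresponding laws of $n$ samples are within total variation $\sqrt{nh^2/(2Wk)}\le0.1$. Any estimate $\widehat\sigma$ therefore gets each sign wrong with probability at least $0.45$. It follows that
$$\Pr\big(\mathrm{Ham}(\widehat\sigma,\sigma)>k/5\big)\ge\frac{0.45-0.2}{0.8}>0.31.$$

Choose $\widehat\sigma$ to minimize $d(\widehat G,P_{p,\widehat\sigma})$. This distance does not depend on $p$, so $\widehat\sigma$ is a legitimate estimate. By (7) and the triangle inequality, the displayed event implies $d(\widehat G,P_{p,\sigma})>\varepsilon/40$.

The real run therefore has this error with probability at least $0.29$, averaged over $(p,\Gamma)$. The same holds for some fixed choice. ∎

*Proof of Theorem 3.* First use case (i), with
$$r=\Big\lceil\frac{mh}{100\sqrt b}\Big\rceil,\qquad k=\min\{D,r\beta\}.$$
Since $m\ge400$, we have $r\le m/100+1\le m/80$. Also,
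$$\frac{m^2}{r}\ge\frac12\min\Big\{m^2,\frac{m\sqrt b}{h}\Big\},\qquad\frac{r\beta}{h^2}\ge\frac{m\sqrt b}{500h}.$$
Lemma 5 thus rules out all sample sizes up to $cW\psi_1$, where
$$\psi_1=\min\{m^2,\ m\sqrt b/h,\ D/h^2\}.$$

Next put $\psi_2=\min\{m^2/(J+1),\ D/h^2\}$. If $J+1\le m/400$, case (ii) with $k=D$ rules out all sample sizes up to $cW\psi_2$. If $J+1>m/400$, then $\psi_2\le400\psi_1$, so the first construction already does this.

By the choice of $\gamma$, we have $\Psi/2\le\psi_1+\psi_2$. The stronger of the available constructions therefore rules out all sample sizes below $cW\Psi$. When $J=\infty$ only case (i) is used, so the learner and the family of targets are fixed in advance.

Finally, tolerance $\varepsilon/40$ would bound the failure probability by $0.2$, by (2) with $\alpha=0$. This contradicts Lemma 5. ∎
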